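# The minimal penalty for mixtures of segmentations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of segmentations divides $n$ curves, observed at $d$ time points, into clusters that each have their own breakpoints. We determine the smallest penalty with which the likelihood recovers the number of clusters and the numbers of breakpoints. Even when all segments are long, spurious breakpoints in different clusters can cancel each other. As a result, the overfitted log-likelihood ratio is $\nu\log\min(d,\sqrt n)+O_P(\log\log nd)$, where $\nu$ is an explicit matching number. The minimal charge for a breakpoint is $\frac12\log\min(d,\sqrt n)$ for strong jumps, and it rises along an explicit curve to twice this value at the detection limit. The results hold for exponential families, including Gaussians with unknown variances, and they imply the consistency of BIC.

## 1 Introduction

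Large collections of curves, such as electricity loads, often consist of several groups whose regimes change at different dates. Brault, Devijver and Laclau (2023) model them by a mixture of segmentations, with $K$ clusters and $L_k$ breakpoints in cluster $k$. They prove that maximum likelihood is consistent when $K$ and the $L_k$ are known. On real data they choose these numbers by a modified BIC, suspect that it penalizes too much, and leave the right penalty as an open problem. We solve this problem to first order.

A heuristic example shows the difficulty. Suppose that the data are standard Gaussian noise and that every segment must contain a fixed fraction of the $d$ time points. Fit two clusters of equal weight, with means $2\alpha\mathbf 1_{j>t}$ and $-2\alpha\mathbf 1_{j>t'}$. Both have long segments, but their average is a bump of length $m=t'-t$, which may be very short. This bump fits the noise when $\alpha^2\approx 1/(nm)$. Splitting one cluster into two costs nothing as long as $d\alpha^2\ll n^{-1/2}$, that is, $m\gg d/\sqrt n$. The likelihood can therefore try about $\min(d,\sqrt n)$ disjoint bumps, and it gains the logarithm of this number. We show that this mechanism accounts for all overfitting, up to iterated logarithms.

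Earlier work either combines clustering with segmentation or studies the penalty for only one of them.

**Clustering with breakpoints.** Samé et al. (2011) and Chamroukhi (2016) select the orders of related mixtures by BIC. To our knowledge, no consistency proof is available for these criteria. Okui and Wang (2021) recover group-specific breaks by a fused Lasso, for a given number of groups. Tang, Zhuang and Zhou (2026) select a number of groups after locating one break in each series, which requires jumps visible in a single series. These works do not describe the overfitted mixture likelihood.

**Penalties for one structure.** For segmentation, see Yao (1988), Lebarbier (2005), Zhang and Siegmund (2007) and Verzelen et al. (2023). With long segments, the gain from spurious breakpoints is bounded in probability (Bai and Perron, 1998). For mixtures of a fixed smooth family with compact parameter set, BIC is consistent (Keribin, 2000). For compact location mixtures, the minimal penalty for strong consistency has order $\log\log n$ (Gassiat and van Handel, 2013). This theory, including the recent limit theorems of Le et al. (2026), rests on entropy conditions that the bumps above violate.

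The closest idea is due to Fukumizu (2003), who obtained a lower bound of order $\log n$ for the likelihood ratio of a neural network with two redundant units. In a network the two units are added exactly. In a mixture they cancel only to first order, and the $n^{-1/4}$ scale of overfitted components (Chen, 1995) limits the cancellation.

**Contributions and organization of the paper.** We obtain (1) the exact first-order growth of the overfitted likelihood ratio, for any true and fitted numbers of clusters; (2) the minimal penalty, with its constant, at every signal strength down to a logarithmic factor from the detection limit; (3) the consistency of BIC and of the criterion of Brault, Devijver and Laclau.

Section 2 defines the model and the matching number. Section 3 states the results, and Section 4 discusses their limits. Complete proofs are in the appendices.

## 2 The model and its orders

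**Notations.** We write
$$\lambda=\log(nd),\qquad N=\min(d,\sqrt n).$$
An interval is a set of integers $I=(t,t']\subset[d]=\{1,\dots,d\}$, with endpoints $t$ and $t'$. For $v:[d]\to\mathbb R^q$, put
$$\|v\|^2=\sum_j|v(j)|^2,\qquad v[I]=|I|^{-1/2}\sum_{j\in I}v(j).$$
The integer $t$ is a breakpoint of $v$ if $v(t)\ne v(t+1)$. The *cells* of one or several functions are the intervals obtained by cutting $[d]$ at all their breakpoints. The Hellinger distance is defined by $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

### 2.1 Mixtures of segmentations in an exponential family

Let $\varphi_\eta(y)=\exp(\langle\eta,S(y)\rangle-A(\eta))$, $\eta\in\Theta\subset\mathbb R^q$, be a minimal exponential family.

**(C.1)** The set $\Theta$ is compact and convex, has nonempty interior, and lies in the interior of the natural parameter space.

This covers $p$-dimensional Gaussians with bounded means and unknown diagonal variances bounded above and below.

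**(C.2)** A number $\tau\in(0,1/2)$ is fixed. A *profile* is a function $\theta:[d]\to\Theta$ all of whose cells have length at least $\tau d$.

A profile defines the density $\phi_\theta(y)=\prod_j\varphi_{\theta(j)}(y_j)$ of a curve. An *order* is a list $\mathbf L=(L_1,\dots,L_K)$ of integers in $[0,1/\tau-1]$, taken up to permutation, and $|\mathbf L|=\sum_kL_k$. The model $\mathcal F_{\mathbf L}$ consists of the mixtures
$$f=\sum_{k=1}^K\pi_k\phi_{\theta_k},$$
where $\pi_k\ge0$, $\sum_k\pi_k=1$, and $\theta_k$ is a profile with at most $L_k$ breakpoints. A mixture always comes with its list of parameters.

We observe independent curves $Y_1,\dots,Y_n$ from $f^\star=\sum_{a=1}^{K^\star}\pi_a^\star\phi_{\theta_a^\star}$, with hidden labels $z_i$. Both $d$ and $f^\star$ may depend on $n$.

**(C.3)** As $n\to\infty$, $\log n=o(d)$ and $\log\log d=o(\log n)$.

**(ID)** The true order $\mathbf L^\star$ is fixed, and $\theta_a^\star$ has exactly $L_a^\star$ breakpoints. For some $c_0>0$, the true weights are at least $c_0$ and the true values are at distance at least $c_0$ from the boundary of $\Theta$. For $a\ne a'$, $\|\theta_a^\star-\theta_{a'}^\star\|^2/\lambda\to\infty$.

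These assumptions follow those of Brault, Devijver and Laclau. We add the interior condition and a mild upper bound on $d$, and we ask for less separation between clusters. We denote by $\delta$ the smallest norm of a true jump, with $\delta=\infty$ if there is none.

Constants $c,C>0$ may change from line to line. They depend only on the family, $\Theta$, $\tau$, $c_0$ and $\mathbf L^\star$, and also on $\mathbf L$ in statements about one fixed order. Inequalities hold for $n$ large enough. By (C.3), $\lambda=o(d)$ and every power of $\lambda$ is $o(n)$.

### 2.2 The matching number of an order

For integers $b_1,\dots,b_r\ge0$ with sum $\Sigma$, let $\operatorname{match}(b_1,\dots,b_r)$ be the largest number of edges of a loopless multigraph in which vertex $k$ has degree at most $b_k$. Then
$$\operatorname{match}(b_1,\dots,b_r)=\min\{\lfloor\Sigma/2\rfloor,\ \Sigma-\max_kb_k\}.$$
Indeed, each edge has two ends, at least one of which avoids any given vertex. Conversely, if $\max_k b_k\ge\Sigma/2$, join all other half-edges to a vertex with maximal $b_k$. Otherwise, list the half-edges vertex by vertex and pair position $i$ with position $i+\lfloor\Sigma/2\rfloor$, for $i\le\lfloor\Sigma/2\rfloor$.

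**Definition 1 (Matching number).** An *allocation* of $\mathbf L$ is a family of disjoint nonempty sets $\mathcal A_1,\dots,\mathcal A_{K^\star}\subset[K]$ such that $L_k\ge L_a^\star$ for $k\in\mathcal A_a$. If one exists, we set
$$\nu(\mathbf L)=\max_{\text{allocations}}\ \sum_{a=1}^{K^\star}\operatorname{match}\big((L_k-L_a^\star)_{k\in\mathcal A_a}\big).$$

Thus $\nu$ counts pairs of spare breakpoints that belong to different copies of the same true cluster. It is not a function of the dimension of the model. For example, when $\mathbf L^\star=(0)$:

| $\mathbf L$ | $(4)$ | $(0,0,0)$ | $(1,1)$ | $(4,0)$ | $(3,1)$ | $(2,2)$ |
|---|---|---|---|---|---|---|
| $\nu(\mathbf L)$ | 0 | 0 | 1 | 0 | 1 | 2 |

## 3 Model selection

The candidates are all orders with $K\le\lambda$, so no fixed bound on $K^\star$ is needed. Put
$$\ell(f)=\sum_{i=1}^n\log\frac{f(Y_i)}{f^\star(Y_i)},\qquad\Lambda(\mathbf L)=\max_{f\in\mathcal F_{\mathbf L}}\ell(f),$$
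and
$$\beta^\star(s)=\max\Big\{\frac12\log N,\ \log\frac Ns\Big\}.$$

### 3.1 Growth of the likelihood ratio

**Theorem 1.** *Assume (C.1)–(C.3), (ID) and $\delta\ge c_0$.*

*(i) With probability tending to one, every candidate without an allocation satisfies $\Lambda(\mathbf L)<-\lambda^2$, and every other candidate satisfies*
$$0\le\Lambda(\mathbf L)\le\nu(\mathbf L)\log N+CK\log\lambda.$$

*(ii) If $\mathbf L$ is fixed, has an allocation, and satisfies $4\tau(1+\max_kL_k)^2\le1$, then*
$$\Lambda(\mathbf L)=\nu(\mathbf L)\log\min(d,\sqrt n)+O_P(\log\log nd).$$

The condition on $\tau$ only leaves room for the spare breakpoints. Since $\nu=0$ when $K=K^\star$ or when all $L_k=0$, the leading term requires both clustering and segmentation.

The remainder cannot be $O_P(1)$ in general. For unit-variance Gaussians with $\mathbf L^\star=(0)$ and $\mathbf L=(0,0)$, it dominates the statistic of Hartigan (1985) computed from the normalized curve averages. That statistic is asymptotic to $\frac12\log\log n$ (Liu and Shao, 2004).

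**Sketch of proof.** Let $C_0$ be a large constant, fixed in Appendix A.1. We call a mixture *local* if $nh^2(f,f^\star)\le C_0\lambda^2$. We assign its components to the true clusters by
$$\mathcal K_a=\{k:\|\theta_k-\theta_a^\star\|^2\le C_0\lambda\},\qquad u_k=\theta_k-\theta_a^\star\quad(k\in\mathcal K_a).$$
These sets are disjoint by (ID). We first describe the local mixtures, then count those that the likelihood can tell apart. The four propositions below assume (C.1)–(C.3), (ID) and $K\le\lambda$.

**Proposition 1 (Local mixtures).** *For every local mixture and every $a$,*
$$\Big|\sum_{k\in\mathcal K_a}\pi_k-\pi_a^\star\Big|+\Big\|\sum_{k\in\mathcal K_a}\pi_ku_k\Big\|+\sum_{k\in\mathcal K_a}\pi_k\|u_k\|^2\le\frac{\lambda^C}{\sqrt n}.$$
*If $nd\delta^2\ge s\ge\lambda^5$, each breakpoint of $\theta_a^\star$ is within $C\lambda^4d/s$ of a breakpoint of some $\theta_k$ with $k\in\mathcal K_a$.*

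**Proposition 2 (Number of distinguishable mixtures).** *There is an event $\Omega$ of probability tending to one with the following property. Suppose that $\mathcal F_{\mathbf L}$ contains local mixtures. They can be split into at most $\lambda^{CK}e^{\Gamma}$ deterministic classes such that any $f,g$ in the same class satisfy*
$$\mathbb P\big(\Omega,\ \ell(f)\ge0,\ \ell(f)>\ell(g)+1\big)\le e^{3-\lambda^3}.\tag{1}$$
*The value of $\Gamma$ is given by any of the following cases that applies.*

*(a) If $\delta\ge c_0$, then $\mathbf L$ has an allocation, and one may take $\Gamma=\nu(\mathbf L)\log N$.*

*(b) If $nd\delta^2\ge s\ge\lambda^5$, then $K\ge K^\star$ and $|\mathbf L|\ge|\mathbf L^\star|$, with equality in both only for $\mathbf L=\mathbf L^\star$. One may take $\Gamma=\beta^\star(s)(|\mathbf L|-|\mathbf L^\star|)$.*

*(c) If $K=K^\star$, one may take $\Gamma=0$.*

**Proposition 3 (Upper bound).** *With probability tending to one, every candidate satisfies one of the following: either $\Lambda(\mathbf L)<-\lambda^2$, or $\mathcal F_{\mathbf L}$ contains a local mixture and $\Lambda(\mathbf L)\le\Gamma+CK\log\lambda$.*

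**Proposition 4 (Cancelling breakpoints).** *Each of the following holds with probability tending to one.*

*(a) For $\mathbf L$ as in Theorem 1(ii), $\Lambda(\mathbf L)\ge\nu(\mathbf L)\log N-C\log\lambda$.*

*(b) Suppose that $K^\star=1$ and that $\theta_1^\star$ has only one jump $J$, possibly zero, located at $\lfloor d/2\rfloor$. With $s_0=\max(1,nd|J|^2)$, we have $\Lambda((1,1))\ge\log(N/s_0)-C\log\lambda$.*

If $\mathbf L$ has an allocation, then $f^\star\in\mathcal F_{\mathbf L}$ and $\Lambda(\mathbf L)\ge0$. Theorem 1 therefore follows from Propositions 2(a), 3 and 4(a). The proof also shows that the overfitted estimator actually uses the cancellation.

**Corollary 1.** *In the setting of Theorem 1(ii), suppose that $\log\lambda=o(\log d)$, and fix $\epsilon\in(0,1)$. With probability tending to one, every maximizer over $\mathcal F_{\mathbf L}$ has $\nu(\mathbf L)$ disjoint pairs of breakpoints $t<t'\le t+dN^{\epsilon-1}$, where $t$ and $t'$ belong to different clusters.*

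### 3.2 The minimal penalty

Let $\widehat{\mathbf L}$, with $\widehat K$ clusters, maximize $\Lambda(\mathbf L)-\operatorname{pen}(\mathbf L)$ over the candidates. This is the usual penalized likelihood estimator, since $f^\star$ only contributes an additive constant. We take
$$\operatorname{pen}(\mathbf L)=\beta|\mathbf L|+\omega K+O(K),\qquad\beta,\omega\ge0,\quad\beta+\omega=O(\lambda).\tag{2}$$
The remainder may depend on the data, but is bounded by a fixed multiple of $K$.

**Theorem 2.** *Assume (C.1)–(C.3), and let $s=s_n\ge\lambda^5$.*

*(i) If $\min\{\beta-\beta^\star(s),\omega\}/\log\lambda\to\infty$, then $\mathbb P(\widehat{\mathbf L}=\mathbf L^\star)\to1$ for all true mixtures satisfying (ID) and $nd\delta^2\ge s$.*

*(ii) If $(\beta^\star(s)-\beta-\omega)/\log\lambda\to\infty$, then along a subsequence there are true mixtures satisfying (ID), with $K^\star=1$ and $nd\delta^2\ge s$, for which $\mathbb P(\widehat K\ge2)\to1$.*

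A cluster thus needs a charge only slightly above $\log\log nd$. With such a charge, the threshold for a breakpoint is $\beta^\star(s)$. It equals $\frac12\log N$ for $s\ge\sqrt N$ and rises towards $\log N$ as the signal weakens. In particular, for fixed jumps and $d\ge\sqrt n$, it is $\frac14\log n$ whatever the family. Below the threshold, it is the number of clusters that is overestimated.

The signal condition is optimal up to the factor $\lambda^5$. If $nd\delta^2$ stays bounded, erasing the smallest jump changes the law of the sample by a bounded Kullback–Leibler divergence, so no rule can detect that jump consistently.

### 3.3 Consistency of BIC

The penalty of Brault, Devijver and Laclau for $p$-dimensional Gaussian observations is
$$\frac{K-1}2\log n+\frac K2\log(ndp)+\frac12\sum_k\Big[3p(L_k+1)\log(ndp)+\sum_{l=0}^{L_k}\log\Big(\frac{\widehat T_{k,l+1}-\widehat T_{kl}}d\,np\Big)\Big],$$
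where the $\widehat T_{kl}$ are the fitted segment boundaries. The ordinary BIC penalty is $\frac12\{(q+1)(K+|\mathbf L|)-1\}\log n$.

**Corollary 2.** *Assume (C.1)–(C.3), (ID) and $nd\delta^2\ge\lambda^5$. Subtracted from the log-likelihood maximized under (C.1) and (C.2), each of these penalties selects $\mathbf L^\star$ with probability tending to one.*

The first penalty charges $\frac{3p}2\log(nd)+\frac12\log n+O(1)$ for a breakpoint. Since $n\ge N^2$ and $d\ge N$, its leading term is at least $9p+2$ times the minimal charge for fixed jumps. Asymptotically, this confirms the suspicion of its authors.

## 4 Conclusion

In a mixture of segmentations with long segments, the leading source of overfitting is the cancellation of breakpoints across clusters. Counting these cancellations gives the growth of the likelihood ratio and the minimal penalty.

Three questions remain open. Our constants in front of $\log\log nd$ are not explicit and depend on $q$, so a finite-sample calibration needs a second-order theory. Our results concern the global maximum of the likelihood, which EM need not reach. Finally, without (C.2) a single cluster can form short bumps, and the interaction of these bumps with the cancellations remains to be described.

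## Appendix A: Upper bound

### A.1 Notations and first results

On $\Theta$, the eigenvalues of $\nabla^2A$ lie in $[c,C]$, the third derivatives of $A$ are bounded, and $S$ is uniformly sub-exponential. Put $\zeta=(nd)^{-10}$. For a profile $\theta$ and a curve $y$, let $\xi_\theta(j)=S(y_j)-\nabla A(\theta(j))$ and
$$G_\theta=\big\{y:\ |\xi_\theta[I]|\le C_1(\sqrt\lambda+\lambda|I|^{-1/2})\text{ for every interval }I\big\}.$$
For $C_1$ large, Bernstein's inequality and a union bound give $\int_{G_\theta^c}\phi_\theta\le\zeta$.

We write $\phi_a,\xi_a,G_a$ when $\theta=\theta_a^\star$. Set $G=\bigcup_aG_a$ and $\Omega=\{Y_i\in G_{z_i}\text{ for all }i\}$, so that $\mathbb P(\Omega^c)\le n\zeta$.

If $v$ has at most $P$ cells, then $\langle v,\xi_a\rangle=\sum_I\langle v[I],\xi_a[I]\rangle$, the sum being over its cells. Hence
$$|\langle v,\xi_a\rangle|\le C\lambda\sqrt P\,\|v\|\quad\text{on }G_a.\tag{3}$$
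Define $\psi_a$, $D_a$ and $r_a$ by
$$\frac{\phi_{\theta_a^\star+u}}{\phi_a}=e^{\psi_a(u)}=1+\langle u,\xi_a\rangle+r_a(u),\qquad\psi_a(u)=\langle u,\xi_a\rangle-D_a(u).$$
The function $D_a$ is deterministic. When $\theta_a^\star+u$ takes values in $\Theta$, it satisfies $c\|u\|^2\le D_a(u)\le C\|u\|^2$ and $\|\nabla D_a(u)\|\le C\|u\|$.

**Lemma 1 (Expansions).** *Suppose that $u,u'$ have a bounded number of cells and that $\theta_a^\star+u$ and $\theta_a^\star+u'$ take values in $\Theta$. On $G_a$,*
$$\psi_a(u)\le C\lambda-c\|u\|^2,\tag{4}$$
$$|\psi_a(u)-\psi_a(u')|\le C\lambda\|u-u'\|\quad\text{if }\|u\|,\|u'\|\le\lambda,\tag{5}$$
$$|r_a(u)-r_a(u')|\le C\lambda^2(\|u\|+\|u'\|)\|u-u'\|\quad\text{if }\|u\|,\|u'\|\le1/\lambda.\tag{6}$$

*Proof.* As $\Theta$ is bounded, the definition of $G_a$ gives $|\langle u,\xi_a\rangle|\le C\sqrt\lambda\|u\|+C\lambda$, which yields (4). Inequality (5) follows from (3). The derivative of $r_a$ at $u$ in direction $v$ is
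$$(e^{\psi_a(u)}-1)\langle v,\xi_a\rangle-e^{\psi_a(u)}\langle v,\nabla D_a(u)\rangle,$$
and $|\psi_a(u)|\le C\lambda\|u\|\le C$ when $\|u\|\le1/\lambda$. Integrating from $u'$ to $u$ gives (6). ∎

We take $C_0$ so large that, by (4), $\phi_\theta\le\zeta\phi_a$ on $G_a$ for every profile with $\|\theta-\theta_a^\star\|^2>C_0\lambda$. In particular,
$$\pi_a^\star\phi_a\le f^\star\le(\pi_a^\star+\zeta)\phi_a\quad\text{on }G_a.\tag{7}$$

The next lemma is the usual Hellinger localization (see Wong and Shen, 1995).

**Lemma 2 (Nets).** *There are deterministic sets $\mathcal N_{\mathbf L}\subset\mathcal F_{\mathbf L}$, of total size at most $e^{C\lambda^2}$ over all candidates, with the following properties. Each $f\in\mathcal F_{\mathbf L}$ has an approximation $\tilde f\in\mathcal N_{\mathbf L}$ with no new breakpoint and $\ell(f)\le\ell(\tilde f)+1$ on $\Omega$. For $C_0$ large, with probability tending to one, every net point with $\ell\ge-\lambda^2-1$ is local.*

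*Proof.* Move the segment values to an $(nd)^{-3}$-net of $\Theta$. Round the weights up to multiples of $(nd)^{-3}$ and renormalize. On $G$ we have $|S(y_j)|\le C\lambda$, so $f\le e^{1/n}\tilde f$ there. There are at most $\tau^{-K}$ orders with $K$ clusters, and each gives at most $e^{CK\lambda}$ points.

For a fixed $g$, Markov's inequality applied to $e^{\ell(g)/2}$ gives
$$\mathbb P(\ell(g)\ge-\lambda^2-1)\le\exp\{(\lambda^2+1-nh^2(g,f^\star))/2\}.$$
A union bound concludes. ∎

**Lemma 3 (Comparison).** *Two positive densities $f,g$ satisfy (1) if*
$$|f-g|\le\lambda^{-3}g\ \text{ on }G,\qquad\int_G\frac{(f-g)^2}g\le\frac{\lambda^{-6}}n,\qquad\int_G(f-g)\le\frac{\lambda^{-3}}n.\tag{8}$$

*Proof.* Put $r=\lambda^3$ and $x=f/g-1$. On $G$ we have $|rx|\le1$, so $(1+x)^r\le e^{rx}\le1+rx+r^2x^2$. Therefore
$$\mathbb E\big[\mathbf 1_\Omega\,e^{\ell(f)+(r-1)(\ell(f)-\ell(g))}\big]\le\Big(\int_Gg(1+x)^r\Big)^n\le(1+2/n)^n\le e^2.$$
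On the event in (1), the variable inside the expectation is at least $e^{r-1}$. ∎

We finally need a covering bound for step functions. It builds on the dyadic approximation of intervals used for scan statistics (Arias-Castro, Donoho and Huo, 2005).

Fix $\gamma\in(0,1/2)$. Order the cells of $v$ by increasing length, breaking ties from left to right. A cell $I$ is *heavy* if $|v[I]|>\gamma$. A *root* is a heavy cell that precedes every heavy cell adjacent to it. Distinct roots therefore have no common endpoint. The cell $(t,t']$ *touches* a set $X\subset\mathbb R$ if the real interval $[t,t']$ meets $X$.

**Lemma 4 (Covering).** *Let $|X|\le P$. Let $\mathcal V(X)$ be the set of functions $v$ with $\|v\|\le1$ and at most $P$ cells, all of whose roots touch $X$. Then $\mathcal V(X)$ is covered by $(P\lambda/\gamma)^{CP}$ sets of diameter at most $CP\gamma$.*

*Proof.* Encode a heavy cell $I=(t,t']$ by its level $l=\lfloor\log_2|I|\rfloor$, by the integer parts of $t/(\gamma^22^l)$ and $t'/(\gamma^22^l)$, and by the integer parts of the coordinates of $v[I]/\gamma$.

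Write $v=\sum_Iv[I]\chi_I$ with $\chi_I=|I|^{-1/2}\mathbf 1_I$. Two cells with the same code satisfy $|I\triangle I'|\le2\gamma^22^l$, hence $\|\chi_I-\chi_{I'}\|\le C\gamma$. Two functions with the same list of codes are thus within $CP\gamma$ of each other.

To count the lists, write the heavy cells in the order defined above. A root touches $X$. Any other heavy cell shares an endpoint with an earlier heavy cell, whose code locates that endpoint to within $2^l$. So, given the earlier codes, both endpoints lie within $3\cdot2^l$ of one of at most $3P$ known points. The level has at most $C\lambda$ values, so the next code has at most $CP\lambda\gamma^{-4-q}$ possibilities. There are at most $P$ codes in a list. ∎

### A.2 Proof of Proposition 1: local mixtures

**Step 1: moments.** Since $f\le2f^\star+2(\sqrt f-\sqrt{f^\star})^2$, a local mixture satisfies
$$\int_{G^c}f\le C\lambda^2/n.\tag{9}$$
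A component outside all the $\mathcal K_a$ gives mass at most $K^\star\zeta$ to $G$. Such components therefore have total weight at most $C\lambda^2/n$.

Fix $a$. In the rest of this proof, sums over $k$ run over $\mathcal K_a$. Let
$$x_k(j)=\nabla A(\theta_k(j))-\nabla A(\theta_a^\star(j)),$$
so that $c|u_k(j)|\le|x_k(j)|\le C|u_k(j)|$. On $H_a=G_a\cup\bigcup_{k\in\mathcal K_a}G_{\theta_k}$ we have $|\xi_a[I]|\le C(\sqrt\lambda+\lambda|I|^{-1/2})$ for all $I$.

The sets $H_a$ are disjoint. Indeed, for $a\ne a'$, (ID) gives a cell $I$ of $\theta_a^\star,\theta_{a'}^\star$ with $|\xi_a[I]-\xi_{a'}[I]|/\sqrt\lambda\to\infty$. As $\Theta$ is bounded, $|I|\ge\lambda$, so both terms would be $O(\sqrt\lambda)$ on $H_a\cap H_{a'}$.

We use products over disjoint intervals, as in multi-view moment methods (Anandkumar, Hsu and Kakade, 2012). For disjoint $I,I'$, let
$$U_0=1,\qquad U_1=\xi_a[I],\qquad U_2=\langle\xi_a[I],\xi_a[I']\rangle.$$
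On $H_a$ we have $|U_i|\le C\lambda^i$. Since $\int|f-f^\star|\le2h(f,f^\star)$,
$$\Big|\int_{H_a}U_i(f-f^\star)\Big|\le C\lambda^{i+1}/\sqrt n.$$
In this integral, the unassigned components contribute $O(\lambda^{i+2}/n)$. The true and fitted components of the other clusters contribute $O(\lambda^i\zeta)$. For the remaining components, removing the restriction to $H_a$ costs $O(\lambda\sqrt\zeta)$ by Cauchy–Schwarz. Independence over time then gives
$$\Big|\sum_k\pi_k-\pi_a^\star\Big|\le\frac{C\lambda}{\sqrt n},\qquad\Big|\sum_k\pi_kx_k[I]\Big|\le\frac{C\lambda^2}{\sqrt n},\qquad\Big|\sum_k\pi_k\langle x_k[I],x_k[I']\rangle\Big|\le\frac{C\lambda^3}{\sqrt n}.\tag{10}$$
Let $\varepsilon$ denote the last of these bounds.

**Step 2: the sum of squares.** Consider the cells of the family formed by $\theta_a^\star$ and the $\theta_k$, $k\in\mathcal K_a$. There are at most $P=\lceil(\lambda+1)/\tau\rceil=o(d)$ of them. If a cell $I$ has at least two points, split it as evenly as possible. The last bound in (10) gives
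$$\sum_k\pi_k\|x_k\mathbf 1_I\|^2\le3\varepsilon.\tag{11}$$

It remains to treat the cells $\{j\}$. Call $(k,j)$ *regular* if the largest interval containing $j$ on which $\theta_k$ and $\theta_a^\star$ are both constant has more than $P$ points. That interval then contains a cell with at least two points, so (11) gives $\pi_k|x_k(j)|^2\le3\varepsilon$.

If $(k,j)$ is not regular, then by (C.2) this interval lies between a breakpoint $T$ of $\theta_a^\star$ and a breakpoint of $\theta_k$. By symmetry, assume that $T<j$. Let $\mathcal W$ be the set of components in $\mathcal K_a$ with a breakpoint in $(T,T+P]$, and let $w$ be their total weight. Put
$$\Delta=\nabla A(\theta_a^\star(T+1))-\nabla A(\theta_a^\star(T)).$$

For $k'\notin\mathcal W$, we have $x_{k'}(T+1)=x_{k'}(T+P+1)$. For $k'\in\mathcal W$, we have $x_{k'}(T+1)=x_{k'}(T)-\Delta$, and both $(k',T)$ and $(k',T+P+1)$ are regular. Apply the middle bound in (10) to $\{T+1\}$ and $\{T+P+1\}$, and subtract:
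$$w|\Delta|\le2\varepsilon+\sum_{k'\in\mathcal W}\pi_{k'}\big(|x_{k'}(T)|+|x_{k'}(T+P+1)|\big)\le2\varepsilon+2\sqrt{3Kw\varepsilon}.$$
Multiplying by $|\Delta|\le C$ and solving gives $w|\Delta|^2\le CK\varepsilon$. Since $k\in\mathcal W$ and $x_k(j)=x_k(T)-\Delta$, we get $\pi_k|x_k(j)|^2\le CK\varepsilon$.

Summing over components and cells yields $\sum_k\pi_k\|u_k\|^2\le\lambda^C/\sqrt n$.

**Step 3: the mean.** Summing the squares of the middle bound in (10) over cells gives $\|\sum_k\pi_kx_k\|\le\sqrt P\,\varepsilon$. Moreover,
$$x_k(j)=\nabla^2A(\theta_a^\star(j))u_k(j)+O(|u_k(j)|^2).$$
Hence $\|\sum_k\pi_ku_k\|\le C\sqrt P\,\varepsilon+C\sum_k\pi_k\|u_k\|^2\le\lambda^C/\sqrt n$.

**Step 4: the breakpoints.** Let $T$ be a breakpoint of $\theta_a^\star$, and define $\Delta$ as above. Let $m$ be the distance from $T$ to the fitted breakpoints of $\mathcal K_a$, truncated at $\lfloor\tau d\rfloor$. If $m\ge1$, every $\theta_k$ with $k\in\mathcal K_a$ is constant on $(T-m,T+m]$. Applying (10) to the two halves of this interval gives
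$$\sqrt m\,|\Delta|\sum_k\pi_k\le C\lambda^2/\sqrt n.$$
Thus $m\le C\lambda^4/(n\delta^2)\le C\lambda^4d/s$. This is $o(d)$, so the truncation is inactive. ∎

### A.3 Proof of Proposition 2: distinguishable mixtures

For a local mixture, put
$$\mathcal K_a^0=\{k\in\mathcal K_a:\|u_k\|\le1/\lambda\},\qquad p_a=\sum_{k\in\mathcal K_a^0}\pi_k,\qquad M_a=\sum_{k\in\mathcal K_a^0}\pi_ku_k.$$
For $k\in\mathcal K_a\setminus\mathcal K_a^0$ we have $1+\|u_k\|\le2\lambda^2\|u_k\|^2$. Proposition 1 therefore gives a constant $C_2$ such that
$$|p_a-\pi_a^\star|+\|M_a\|\le\lambda^{C_2}/\sqrt n.\tag{12}$$
In particular, $\mathcal K_a^0$ is nonempty. Let $v_a=\sqrt n\,\lambda^{-C_2}M_a$, so that $\|v_a\|\le1$.

We take $\gamma=\lambda^{-B}$, where the constant $B\ge2$ is chosen in Step 2. Let $X_a$ consist of the breakpoints of $\theta_a^\star$ and the multiples of $\tau d/4$ in $[0,d]$.

Call a root of $v_a$ *free* if it does not touch $X_a$. A free root is shorter than $\tau d/4$. Its endpoints are therefore breakpoints of two different components of $\mathcal K_a^0$, and they are not breakpoints of $\theta_a^\star$. In Steps 3 and 4 we choose, for each free root, a point that it touches, called its *landmark*.

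**Step 1: the classes.** Two local mixtures are in the same class if the following data agree.

1. The sets $\mathcal K_a$ and $\mathcal K_a^0$.
2. For $k\in\mathcal K_a$, the integer parts of $\gamma^{-1}\log\max(\pi_k,e^{-\lambda^2})$ and $\gamma^{-1}\log\max(\|u_k\|,e^{-\lambda^2})$.
3. For $k\in\mathcal K_a$, the first set containing $u_k/\|u_k\|$ in the covering of $\mathcal V(X_a)$, with $P=C$ and $0/0=0$.
4. The integer parts of $\sqrt n\,p_a/\gamma$ and $n\lambda^3\int_Gf$.
5. The set $X_a'$ of landmarks of $v_a$, and the first set containing $v_a$ in the covering of $\mathcal V(X_a\cup X_a')$, with $P=CK$.

Item 3 is well defined because each cell of $u_k$ either has a true breakpoint as an endpoint or has length at least $\tau d$. By Lemma 4, (9) and (12), the number of classes is at most $\lambda^{CK}$ times the number of possible families of landmarks.

**Step 2: two mixtures of a class satisfy (8).** In this step, constants do not depend on $B$. Let $f,g$ be in the same class, and use primes for the parameters of $g$. By construction,
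$$|\pi_k-\pi_k'|\le2\gamma\pi_k'+3e^{-\lambda^2},\qquad\|u_k-u_k'\|\le C\gamma\|u_k'\|+3e^{-\lambda^2},$$
$$|p_a-p_a'|+\|M_a-M_a'\|\le\gamma\lambda^C/\sqrt n.$$
On $G_a$ we have
$$\frac f{\phi_a}=p_a+\langle M_a,\xi_a\rangle+\sum_{k\in\mathcal K_a^0}\pi_kr_a(u_k)+F+O(\zeta),\qquad F=\sum_{k\in\mathcal K_a\setminus\mathcal K_a^0}\pi_ke^{\psi_a(u_k)}.$$

By (3), (6) and Proposition 1, each of the first three terms changes by at most $\gamma\lambda^C/\sqrt n$ when $f$ is replaced by $g$. By (4) and (5), $|F-F'|\le\gamma\lambda^2F'+\zeta$. Thus
$$|f-g|\le\gamma\lambda^C(n^{-1/2}+F')\phi_a.$$

The same expansion for $g$, with (7) and (12), gives
$$|g-f^\star-F'\phi_a|\le\lambda^Cn^{-1/2}\phi_a.$$
As $F'\ge0$, it follows that $\phi_a\le Cg$ and $f^\star\le Cg$ on $G_a$, and that
$$|f-g|\le\gamma\lambda^C\big(n^{-1/2}\phi_a+|g-f^\star|\big).$$
On $G_a$ we also have $(g-f^\star)^2/g\le C(\sqrt g-\sqrt{f^\star})^2$. Since $g$ is local,
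$$|f-g|\le\gamma\lambda^Cg\ \text{ on }G,\qquad\int_G\frac{(f-g)^2}g\le\frac{\gamma^2\lambda^C}n.$$
We fix $B$ so that the first two conditions in (8) hold. The third holds by item 4. Lemma 3 now gives (1).

**Step 3: free roots cannot be too short.** Let $\rho(j)$ be the distance from $j-\frac12$ to the breakpoints of $\theta_a^\star$, with $\rho=\infty$ if there is none. We claim that
$$|v_a(j)|\le\rho(j)^{-1/2}+\lambda^Cn^{1/4}d^{-1/2}.\tag{13}$$

If $u_k$ is constant on an interval of length at least $\tau d/5$, its value there has norm at most $C\|u_k\|/\sqrt d$. With this constant, put
$$\kappa=Cd^{-1/2}\sum_{k\in\mathcal K_a^0}\pi_k\|u_k\|.$$
Cauchy–Schwarz and Proposition 1 give $\kappa\le\lambda^Cn^{-1/4}d^{-1/2}$.

If $\rho(j)\ge\tau d/4$, the cell of each $u_k$ containing $j$ has length at least $\tau d/4$. Hence $|M_a(j)|\le\kappa$, and (13) follows.

Otherwise, let $T$ be the nearest true breakpoint and $J=\theta_a^\star(T+1)-\theta_a^\star(T)$. By symmetry, assume that $T<j$. For $T<j'\le j$, let $w(j')$ be the total weight of the $k\in\mathcal K_a^0$ with a breakpoint in $[j',T+\tau d/2]$. For these $k$, we have $u_k(j')=u_k(T)-J$, and $u_k$ is constant on $(T-\tau d/2,T]$. For the others, $u_k$ is constant on $[j',T+\tau d/2]$. Therefore
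$$|M_a(j')+w(j')J|\le\kappa.$$
Since $w$ is nonincreasing, $|M_a(j)|\le|M_a(j')|+2\kappa$. Minimizing over $j'$ gives $|M_a(j)|\le\|M_a\|/\sqrt{j-T}+2\kappa$, which proves (13).

A free root $I=(t,t']$ is heavy, so $|v_a(t+1)|>\gamma|I|^{-1/2}$. By (13) and $|I|\ge1$, there is a constant $C_3$ such that
$$|I|\ge\gamma^2\rho(t+1)/4\qquad\text{or}\qquad|I|\ge\sigma:=\lambda^{-C_3}d/N.$$

In the first case, the distances from $t$ and $t'$ to some true breakpoint $T$ differ by a factor of at least $1+\gamma^2/4$. We take as landmark a point $T\pm(1+\gamma^2/4)^i$, $i\ge0$, that $I$ touches. There are at most $\lambda^C$ such points in $[0,d]$.

In the second case, we take as landmark a multiple of $\sigma$ in $[t,t']$. It can be chosen within $\sigma$ of either prescribed endpoint.

In both cases, a landmark has at most $\lambda^CN$ possible values.

**Step 4: counting the landmarks.** There are at most $CK$ free roots. Specifying how many of each kind belong to each $a$ costs a factor of at most $\lambda^C$.

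*(a)* Suppose that $\delta\ge c_0>2/\lambda$. Every $\theta_k$ with $k\in\mathcal K_a^0$ then jumps at every breakpoint of $\theta_a^\star$. Hence $(\mathcal K_a^0)_a$ is an allocation, and $\theta_k$ has at most $L_k-L_a^\star$ other breakpoints.

For each free root, draw an edge between two components that have its respective endpoints as breakpoints. Since roots have distinct endpoints, this gives a loopless multigraph on $\mathcal K_a^0$ with degrees at most $L_k-L_a^\star$. So there are at most $\nu(\mathbf L)$ free roots in total, and at most $\lambda^{CK}N^{\nu(\mathbf L)}$ families of landmarks.

*(b)* For each breakpoint of $\theta_a^\star$, mark one fitted breakpoint of $\mathcal K_a$ within $C\lambda^4d/s=o(d)$ of it, using Proposition 1. For a given $a$, the marked points are at least $\tau d/2$ apart. Thus $\sum_{k\in\mathcal K_a}L_k\ge L_a^\star$. As the $\mathcal K_a$ are nonempty and disjoint, the assertions about $K$ and $|\mathbf L|$ follow.

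A free root has at most one marked endpoint. Suppose that, in total, $m_0$ free roots have none and $m_1$ have one. Counting the unmarked endpoints gives
$$2m_0+m_1\le|\mathbf L|-|\mathbf L^\star|.$$
When a root has a marked endpoint, we prescribe that endpoint in Step 3. Its landmark then has at most $\lambda^C(1+N/s)$ possible values. Since $N\le e^{2\beta^\star(s)}$ and $1+N/s\le2e^{\beta^\star(s)}$, the number of families is at most
$$\lambda^{CK}\exp\{\beta^\star(s)(|\mathbf L|-|\mathbf L^\star|)\}.$$

*(c)* If $K=K^\star$, each $\mathcal K_a^0$ is a singleton, so there is no free root. ∎

### A.4 Proofs of Proposition 3 and Corollary 1

*Proof of Proposition 3.* Fix a representative $g$ in each class. Since $\mathbb Ee^{\ell(g)}=1$, Markov's inequality shows that all representatives of all candidates satisfy
$$\ell(g)\le\log(\text{number of classes of }\mathcal F_{\mathbf L})+K\log\lambda,$$
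except on an event of probability at most $\sum_{K\ge1}(\tau\lambda)^{-K}\to0$.

Apply (1) to each local net point $\tilde f$ and its representative $g$. On $\Omega$, except on an event of probability at most $e^{C\lambda^2+3-\lambda^3}\to0$, all these pairs satisfy $\ell(\tilde f)\le\max(0,\ell(g)+1)$.

Now let $f$ be a maximizer with $\ell(f)\ge-\lambda^2$. By Lemma 2, its approximation $\tilde f$ is local and $\ell(f)\le\ell(\tilde f)+1$. The bound follows. ∎

*Proof of Corollary 1.* Write $\nu=\nu(\mathbf L)$ and assume that $\nu\ge1$. Consider the mixtures that lack the stated pairs. Their net approximations also lack them.

A local mixture of this kind has either fewer than $\nu$ free roots, or a free root longer than $dN^{\epsilon-1}$. In the second case, take a multiple of $dN^{\epsilon-1}$ as the landmark of that root. These mixtures thus fall into at most $\lambda^CN^{\nu-\epsilon}$ classes.

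The preceding proof bounds their log-likelihood ratios by $(\nu-\epsilon)\log N+C\log\lambda$. Since $\log\lambda=o(\log N)$, Proposition 4(a) shows that none of them is a maximizer. The two points of a pair belong to different clusters by (C.2). ∎

## Appendix B: Proof of Proposition 4

**Step 1: construction for (a).** We may assume that $\nu=\nu(\mathbf L)\ge1$. Take an optimal allocation $(\mathcal A_a)_a$ and, on each $\mathcal A_a$, a multigraph attaining the matching number. Let $\bar L=\max_kL_k$. Each edge meets at most $2\bar L-2$ others, so we can colour the edges with $2\bar L$ colours such that adjacent edges differ.

The longest cell of $\theta_a^\star$ has length at least $d/(\bar L+1)\ge4(\bar L+1)\tau d$. Let $\eta_a$ be the value of $\theta_a^\star$ there. Place $4\bar L+1$ consecutive blocks of length $\lceil\tau d\rceil$ in this cell, and assign the even-numbered blocks to the colours. Give the edges on $\mathcal A_a$ disjoint windows of length at least $cd$, each inside the block of its colour.

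Put $m=\lceil\lambda^7d/\sqrt n\rceil$. Each window contains $Q$ disjoint intervals of length $m$, where $Q+1\ge cN\lambda^{-7}$. If $Q<\lambda^2$, then $\log N\le C\log\lambda$, and the claim follows from $\Lambda(\mathbf L)\ge0$. We therefore assume that
$$x=\log(Q/\lambda)\in[\log\lambda,\lambda].$$

Let $n_a$ be the size of true cluster $a$. With probability tending to one, $n_a\ge c_0n/2$ for all $a$. Choose $\alpha_a$ on a fixed half-line of $\mathbb R^q$ such that
$$n_am\,\mathrm{KL}(\varphi_{\eta_a+\alpha_a},\varphi_{\eta_a})=x.$$
Then $|\alpha_a|^2\asymp x/(nm)$.

For each edge $e$, choose one of its $Q$ intervals, $I_e=(t,t']$. We define $f$ as follows. Start each $k\in\mathcal A_a$ at $\theta_a^\star$, with weight $\pi_a^\star/|\mathcal A_a|$, and give weight zero to unallocated components. For each edge $e=\{k,k'\}$, add $|\mathcal A_a|\alpha_a\mathbf 1_{j>t}$ to $\theta_k$ and subtract $|\mathcal A_a|\alpha_a\mathbf 1_{j>t'}$ from $\theta_{k'}$. The colouring, the degree bounds and (ID) ensure that $f\in\mathcal F_{\mathbf L}$.

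The average of the $u_k$ over $\mathcal A_a$ is $\bar u_a=\alpha_a\sum_e\mathbf 1_{I_e}$, where $e$ runs over the edges on $\mathcal A_a$. We compare $f$ with
$$g=\sum_a\pi_a^\star\phi_{\theta_a^\star+\bar u_a}.$$

**Step 2: $f$ fits almost as well as $g$.** Both $\|u_k\|^2$ and $\|\bar u_a\|^2$ are at most $Cd\lambda/(nm)\le C\lambda^{-6}/\sqrt n$. On $G_a$, the constant and linear terms of $f/\phi_a$ and $g/\phi_a$ agree. By (4) and (6),
$$|f-g|\le C\lambda^{-4}n^{-1/2}\phi_a,\qquad f\ge c\phi_a\quad\text{on }G_a.\tag{14}$$
Also $\int\phi_{\theta_k}^2/\phi_a=\exp\{D_a(2u_k)-2D_a(u_k)\}\le C$. Cauchy–Schwarz then gives
$$\int_G(g-f)\le\int_{G^c}f\le C\sqrt\zeta.$$

Thus (8) holds with $f$ and $g$ exchanged. As the intervals and the sizes $n_a\ge c_0n/2$ vary, there are at most $(nd)^C$ deterministic pairs $(f,g)$. By Lemma 3, with probability tending to one, all of them satisfy
$$\ell(g)\ge0\ \Longrightarrow\ \ell(f)\ge\ell(g)-1.\tag{15}$$

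**Step 3: choice of the intervals.** For an edge $e$ on $\mathcal A_a$ and one of its intervals $I$, let
$$W_e(I)=\sum_{i:z_i=a}\sum_{j\in I}\log\frac{\varphi_{\eta_a+\alpha_a}(Y_{ij})}{\varphi_{\eta_a}(Y_{ij})}.$$
On $\Omega$, (7) gives $\ell(g)\ge\sum_eW_e(I_e)-n\zeta/c_0$.

Condition on the labels. Let $\widetilde{\mathbb P}$ be the law under which the observations in $W_e(I)$ have parameter $\eta_a+\alpha_a$. Under this law, $W_e(I)$ is a sum of $n_am$ i.i.d. terms with bounded standardized third moment. Its mean is $x$ and its variance is of order $x$. The Berry–Esseen theorem gives
$$\widetilde{\mathbb P}(x\le W_e(I)\le x+1)\ge\frac c{\sqrt x}-\frac C{\sqrt n}\ge\frac c{\sqrt\lambda}.$$
Changing measure,
$$\mathbb P(W_e(I)\ge x\mid z)\ge\frac{ce^{-x}}{\sqrt\lambda}=\frac{c\sqrt\lambda}Q.$$

The $Q$ variables attached to an edge are conditionally independent. Hence, with probability tending to one, each edge has an interval $I_e$ with $W_e(I_e)\ge x$. For this choice, $\ell(g)\ge\nu x-1\ge0$. By (15),
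$$\Lambda(\mathbf L)\ge\nu x-2\ge\nu\log N-C\log\lambda.$$

**Step 4: part (b).** Let $T=\lfloor d/2\rfloor$. Use two components joined by one edge, with the window $(T,T+\lambda^{-10}d/s_0]$ and $\eta_1=\theta_1^\star(T+1)$. Now $Q+1\ge cN\lambda^{-17}/s_0$, and the case $Q<\lambda^2$ again follows from $\Lambda\ge0$.

Given $I=(t,t']$, first move the true jump from $T$ to $t$ in $\theta_1$, and to $t'$ in $\theta_2$. Then add the steps of Step 1. Each component has at most one breakpoint, located at $d/2+o(d)$, so $f\in\mathcal F_{(1,1)}$. We keep $g=\phi_{\theta_1^\star+\alpha_1\mathbf 1_I}$.

Moving the jump changes each $u_k$ by a function of norm at most
$$|J|\sqrt{\lambda^{-10}d/s_0}\le\lambda^{-5}/\sqrt n.$$
By (3) and (6), the bounds (14) remain valid. Steps 2 and 3 then give $\Lambda((1,1))\ge x-2\ge\log(N/s_0)-C\log\lambda$. ∎

## Appendix C: Selection of the order

*Proof of Theorem 2.* Write $\beta^\star=\beta^\star(s)$ and
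$$\Phi(\mathbf L)=\Lambda(\mathbf L)-\operatorname{pen}(\mathbf L)+\operatorname{pen}(\mathbf L^\star).$$
The estimator maximizes $\Phi$, and $\Phi(\mathbf L^\star)\ge0$. We work on the event of Proposition 3. By (2), orders with $\Lambda(\mathbf L)<-\lambda^2$ have $\Phi(\mathbf L)<0$.

*(i)* Consider any other order $\mathbf L\ne\mathbf L^\star$. By Proposition 2(b),
$$\begin{aligned}\Phi(\mathbf L)&\le-(\beta-\beta^\star)(|\mathbf L|-|\mathbf L^\star|)-\omega(K-K^\star)+CK\log\lambda\\&\le-\min(\beta-\beta^\star,\omega)\max(1,K-K^\star)+CK\log\lambda.\end{aligned}$$
Since $K\le(K^\star+1)\max(1,K-K^\star)$, this is negative for all such orders once $n$ is large.

*(ii)* Along a subsequence, either $s\ge\sqrt N$ throughout or $s<\sqrt N$ throughout. In the first case, take a constant true profile. In the second, take one jump at $\lfloor d/2\rfloor$ with $nd\delta^2=s$. In both cases, Proposition 4(b) gives, with probability tending to one,
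$$\Phi((1,1))\ge(2-L_1^\star)(\beta^\star-\beta)-\omega-C\log\lambda.$$
This bound, divided by $\log\lambda$, tends to infinity. On the other hand, Propositions 2(b), 2(c) and 3 give $\Phi(\mathbf L)\le C\log\lambda$ for every order with $K=1$. Hence $\widehat K\ge2$. ∎

*Proof of Corollary 2.* Up to a term independent of the order, both penalties have the form (2). For the first, (C.2) gives
$$\beta=\tfrac{3p}2\lambda+\tfrac12\log n,\qquad\omega=\beta+\tfrac12\lambda+\tfrac12\log n.$$
For the second, $\beta=\omega=\frac{q+1}2\log n$. Since $\beta^\star(\lambda^5)\le\frac12\log n$ and $\log\lambda=o(\log n)$, Theorem 2(i) applies.

The conclusion also holds if component $k$ must be written with exactly $L_k+1$ admissible segments, as in the original criterion. This restriction can only decrease $\Lambda(\mathbf L)$, and it preserves $\Lambda(\mathbf L^\star)\ge0$. ∎
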